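# Self-Expression Penalizes Curvature: Provable Linearization in Deep Subspace Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace clustering groups data drawn from a union of linear subspaces, most often by writing each point as a sparse combination of the others. Its deep variant trains an encoder with the same self-expressive loss, in the hope that the encoder will turn a union of non-linear manifolds into a union of subspaces. Haeffele, You and Vidal showed that the standard formulations collapse instead. Later formulations avoid collapse but have not been shown to flatten the manifolds. Here we prove that sparse self-expression does flatten them once it is normalized by nearest-neighbor distances. For randomly sampled data, and uniformly over smooth encoders with a Lipschitz decoder, the normalized loss is asymptotically a universal constant plus a term bounded above and below by curvature integrals of the embedded manifolds. Its global minimizers therefore map each $m$-dimensional manifold close to an $(m+1)$-dimensional subspace, at a polynomial rate, whenever the encoder class permits this. For disjoint flattenable manifolds, adding a log-determinant term makes the minimizers over sufficiently wide networks converge to a union of orthogonal, isotropically filled subspaces, one per manifold. This objective uses no labels and needs neither the number of manifolds nor their dimensions.

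## 1 Introduction and Background

A point in a linear subspace is a linear combination of a few other points from that subspace. Sparse Subspace Clustering (SSC) (Elhamifar & Vidal, 2013) exploits this by solving, for a dataset $\mathbf Z=[z_1,\dots,z_N]\in\mathbb R^{d\times N}$,

$$\min_{\mathbf C}\Big\{F(\mathbf Z,\mathbf C)\equiv\tfrac12\|\mathbf Z-\mathbf Z\mathbf C\|_F^2+\lambda\|\mathbf C\|_1\Big\}\quad\text{s.t.}\quad\operatorname{diag}(\mathbf C)=\mathbf 0,\tag{1}$$

or its limit $\lambda\to0$, in which $\|\mathbf C\|_1$ is minimized subject to $\mathbf Z=\mathbf Z\mathbf C$. When the data already lie in a union of subspaces, a well-developed theory shows that $\mathbf C$ links only points from the same subspace (e.g., Soltanolkotabi & Candès, 2012).

### 1.1 Learning a Union of Subspaces

Self-Expressive Deep Subspace Clustering (SEDSC) (Ji et al., 2017; Peng et al., 2017) takes $z_i=\Phi(x_i)$ for a trainable encoder $\Phi$ and minimizes $F$ over both $\Phi$ and $\mathbf C$. The premise is that $F$ will push each manifold in the data into a subspace. Haeffele et al. (2021) asked which geometry $F$ actually promotes and found degenerate optima for every normalization they studied. For example, if the $z_i$ have unit norm, each column of $\mathbf C$ costs at least $1$ in the exact model, with equality precisely when the point is duplicated up to sign.

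This left open whether the premise can be made true. Ding et al. (2023) pose the goal explicitly: without labels, map a union of manifolds to orthogonal low-dimensional subspaces, with the features spread out in each. With labels, the rate reduction objective of Yu et al. (2020) produces orthogonal subspaces. Its unsupervised versions (Li et al., 2022; Ding et al., 2023) are supported by experiments.

The closest theoretical work is that of Meng et al. (2025), who add a log-determinant term to SEDSC and give conditions under which the optimal $\mathbf Z$ has full rank. Their conclusion about subspace structure needs a further condition, which they check only empirically. More recent analyses reuse this rank guarantee (Meng et al., 2026) or assume that the embedded points lie in independent subspaces (Mrabah et al., 2026). To our knowledge, no self-expressive objective has been proved to linearize non-linear manifolds.

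A separate literature flattens a single manifold by estimating or penalizing curvature directly (Donoho & Grimes, 2003; Braunsmann et al., 2022; Lee & Park, 2023; Psenka et al., 2023). Relatedly, Wu & Wu (2018) show that curvature enters the limiting operator of locally linear embedding when its regularization is small.

### 1.2 Paper Contributions

We study the amount by which the cost of a column exceeds the lower bound of Haeffele et al. (2021). On average this excess is a product of two factors. The first is the squared spacing between neighbors, and it causes collapse. The second is smallest exactly when the manifolds are flat. Dividing out the first factor leaves a curvature penalty (Theorems 1 and 2). We deduce that global minimizers linearize the data (Theorem 3). We then show that a log-determinant term yields the orthogonal structure sought by Ding et al. (2023) (Theorem 4).

Several ingredients are borrowed. The linear program behind our local analysis is the classical variational description of Delaunay triangulations (Rajan, 1994; Chen & Xu, 2004; Pagès & Wilbertz, 2012), which Tasissa et al. (2023) connect to weighted sparse coding. Local Poisson approximation on manifolds follows Penrose & Yukich (2013). Sablayrolles et al. (2019) used nearest-neighbor distances to spread out learned features.

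**Notation.** We write $|v|$ for the Euclidean norm. For a quadratic form $A$ we put $|A|=\max_{|v|=1}|A(v)|$. The smallest non-zero singular value of $\mathbf Z/\sqrt N$ is $\sigma$, or $\sigma(\Phi)$. The positive constants $c,C$ may change from line to line. They depend on the data distribution and the fixed model parameters, but never on $N$, $\lambda$ or the encoder. *With high probability* means with probability at least $1-N^{-2}$ for all sufficiently large $N$.

## 2 Theoretical Analysis

### 2.1 Data and Encoders

Let $M_1,\dots,M_k\subset\mathbb R^{d_x}$ be compact, connected, smoothly embedded manifolds, possibly with smooth boundary, of dimensions $m_l\ge1$. The points $x_1,\dots,x_N$ are drawn independently from a measure $\mu$ on the labelled union $M$ of these manifolds. It has a positive Lipschitz density on each $M_l$, and $\pi_l=\mu(M_l)$. The labels are not observed.

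The manifolds may intersect. For $x\in M_l$ let

$$\eta(x)=\min\Big\{1,\ \operatorname{dist}\Big(x,\bigcup\nolimits_{l'\ne l}M_{l'}\Big)\Big\}.$$

We assume $\mu\{\eta\le t\}\le Ct$. This holds if the manifolds are disjoint, or if their tangent spaces are never nested at a common point. Errors are measured by

$$\varepsilon_N=N^{-1/(\bar m+2)}\log^6N,\qquad\bar m=\max_lm_l.$$

An encoder is a map $f$ into $\mathbb R^d$ followed by instance normalization, so that $\Phi=f/|f|$ and $z_i=\Phi(x_i)$. Fix $L\ge1$ and a ball $\Omega$ containing the manifolds. The encoder is **admissible** if the derivatives of $f$ of orders $0$ to $3$ are bounded by $L$ on $\Omega$ and

$$|f(x_i)|\ge1/L,\qquad|z_i\pm z_j|\ge|x_i-x_j|/L\qquad\forall i,j.\tag{2}$$

These conditions involve only the network and the sample. By Kirszbraun's theorem, the second inequality says that an even $L$-Lipschitz decoder reconstructs the sample exactly. For non-negative features the sign plays no role.

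We will see that admissible encoders are immersions with high probability. In local coordinates at $x\in M_l$, let $J$ be the Jacobian of $\Phi$. Let $P_x$ be the orthogonal projector onto the $(m_l+1)$-dimensional span of $\Phi(x)$ and the columns of $J$. Define

$$Q(v)=|Jv|^2,\qquad B(v)=(I-P_x)\,\nabla^2\Phi(x)[v,v],\qquad|\mathrm{II}|(x)=\max_{v\ne0}\frac{|B(v)|}{Q(v)}.$$

Thus $|\mathrm{II}|$ is the norm of the second fundamental form of $\Phi(M_l)$ in the unit sphere. It vanishes on $M_l$ exactly when $\Phi(M_l)$ lies in a linear subspace of dimension $m_l+1$, the smallest dimension possible. We write $\mathcal K(\Phi)=\int|\mathrm{II}|\,d\mu$ for the **total curvature** and call $\Phi$ **linearizing** if $\mathcal K(\Phi)=0$.

### 2.2 Neighbor Normalization

Define the **excess** and the **gap** of point $i$ by

$$e_i=\min_{a\in\mathbb R^N,\ a_i=0}\Big\{\|a\|_1+\frac{|z_i-\mathbf Za|^2}{2\lambda}\Big\}-\Big(1-\frac\lambda2\Big),\qquad g_i=1-\max_{j\ne i}|\langle z_i,z_j\rangle|.$$

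For $\lambda=0$ the quadratic term is replaced by the constraint $z_i=\mathbf Za$, and $e_i=\infty$ if this is infeasible. The number $1-\lambda/2$ is the cost of a duplicated point. The gap is half the squared distance to the nearest neighbor, up to sign. The **neighbor-normalized loss** is

$$\mathcal R_\lambda(\mathbf Z)=\frac{\sum_ie_i}{\sum_ig_i}.\tag{3}$$

For $\lambda>0$ its numerator equals $\lambda^{-1}\min_{\mathbf C}F-N(1-\lambda/2)$, which is the SEDSC loss up to constants.

To state the main result, let $H_\kappa(t)=\min\{t,t^2/\kappa\}$, with $H_0(t)=t$. For any optimal $\mathbf C$, let $\omega_i$ be the sum of $|\mathbf C_{j,i}|$ over the points $j$ whose label differs from that of $i$. All proofs are in Section 4.

**Theorem 1.** *Suppose all the manifolds have dimension $m\ge2$. There is a constant $\gamma_m>1$, depending only on $m$, such that the following holds with high probability. For every admissible encoder and every $\lambda\in[0,N^{-1/(m+2)}]$, with $\kappa=\lambda N^{2/m}$,*

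$$\mathcal R_\lambda(\mathbf Z)-\gamma_m\ \ge\ c\int\eta\,H_\kappa(|\mathrm{II}|)\,d\mu+c\,N^{2/m-1}\sum_i\eta(x_i)^2\omega_i-C\varepsilon_N.\tag{4}$$

*If $N\sigma^2\ge2$, then also*

$$\mathcal R_\lambda(\mathbf Z)-\gamma_m\ \le\ \frac C\sigma\Big(\int H_\kappa(|\mathrm{II}|)\,d\mu+\varepsilon_N\Big).\tag{5}$$

For a fixed encoder, $\sigma$ has a positive limit. Hence every admissible linearizing encoder attains the same limiting value $\gamma_m$, however it stretches the manifolds and whatever the sampling density. For bounded $\kappa$, every other admissible encoder does strictly worse.

The theorem also identifies the role of $\lambda$. The loss penalizes $|\mathrm{II}|$ when $\lambda\ll N^{-2/m}$ and $|\mathrm{II}|^2$ when $\lambda\asymp N^{-2/m}$. For larger $\lambda$ in the stated range, curvature disappears from the limit.

Both the denominator and the $\ell_1$ norm matter. The proof shows that $\sum_ig_i$ is asymptotically proportional to $\int(\det Q)^{1/m}\rho^{-2/m}d\mu$, where $\rho$ is the density of $\mu$ in coordinates. The numerator of (3) carries the same factor, so on its own it rewards contraction. If the regularizer and constraint in (1) are replaced by a Schatten norm, the optimal value depends only on the singular values of $\mathbf Z$. It is then the same for all whitened embeddings, flat or curved.

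### 2.3 Manifolds of Different Dimensions

When the dimensions differ, both sums in (3) are dominated by the manifolds of largest dimension. We avoid this by normalizing each column separately. With $\lambda=0$, let

$$\mathcal P(\mathbf Z)=\frac1N\sum_{i=1}^N\Big(1-\frac{g_i}{e_i}\Big).\tag{6}$$

If $z_i=\mathbf Za$ with $a_i=0$, then $1\le(1-g_i)\|a\|_1$. Hence $e_i\ge g_i$, and each term of (6) lies in $[0,1]$.

**Theorem 2.** *Let the dimensions $m_l\ge1$ be arbitrary. There is a constant $\gamma'$, depending only on the $m_l$ and $\pi_l$, such that with high probability every admissible encoder satisfies*

$$c\int\eta\,|\mathrm{II}|\,d\mu-C\varepsilon_N\ \le\ \mathcal P(\mathbf Z)-\gamma'\ \le\ \frac C\sigma\big(\mathcal K(\Phi)+\varepsilon_N\big).$$

### 2.4 Global Minimizers

Because these bounds are uniform, they apply to an encoder that was trained on the sample.

**Theorem 3.** *Take the loss to be $\mathcal P$ or, in the setting of Theorem 1, $\mathcal R_\lambda$ with $\lambda\le\varepsilon_NN^{-2/m}$. With high probability the following holds for every non-empty family $\mathcal F$ of admissible encoders. Let $\Phi^*\in\mathcal F$ minimize the loss over $\mathcal F$ to within $\varepsilon_N$, and put*

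$$\mathcal B_N=\inf_{\Phi\in\mathcal F}\frac{\mathcal K(\Phi)+\varepsilon_N}{\sigma(\Phi)}.$$

*Then there are linear subspaces $S_l$ of dimension $m_l+1$ such that*

$$\sum_l\int_{M_l}\operatorname{dist}(\Phi^*(x),S_l)\,d\mu\ \le\ C\,\mathcal K(\Phi^*)\ \le\ \begin{cases}C\,\mathcal B_N&\text{if the manifolds are disjoint,}\\ C\sqrt{\mathcal B_N}&\text{in general.}\end{cases}$$

*If the loss is $\mathcal R_\lambda$ and $\mathcal B_N\le1$, then the optimal coefficients for $\Phi^*$ also satisfy $\frac1N\sum_i\eta(x_i)^2\omega_i\le CN^{-2/m}\mathcal B_N$.*

If $\mathcal F$ contains a fixed linearizing encoder, as SEDSC presumes, then $\mathcal B_N=O(\varepsilon_N)$. Every global minimizer then linearizes all the manifolds at a polynomial rate, including at points outside the sample. If no linearizing encoder exists, the theorem still bounds the curvature of $\Phi^*$ in terms of the best that $\mathcal F$ can achieve.

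### 2.5 Orthogonal Subspaces

Theorem 3 allows two manifolds to occupy different parts of one subspace. To separate them we add the coding rate term of Yu et al. (2020) and Meng et al. (2025):

$$\min_{\Phi\in\mathcal F_N}\ \mathcal P(\mathbf Z)-\beta\log\det\Big(I+\frac\alpha N\mathbf Z\mathbf Z^\top\Big).\tag{7}$$

Here $\mathcal F_N$ is any family of admissible encoders that contains all admissible one-hidden-layer networks of width at most $w_N$, where $w_N\to\infty$. The activation is a fixed smooth non-polynomial function, such as $\tanh$ or softplus. We no longer assume that some member of the family is linearizing.

**Theorem 4.** *Suppose the manifolds are disjoint, each $M_l$ is diffeomorphic to a compact domain in $\mathbb R^{m_l}$, and $d\ge\sum_l(m_l+1)$. For every sufficiently large $L$ and every $\alpha>0$ there is $\beta_0>0$ with the following property. Fix $\beta\in(0,\beta_0]$ and let $\Phi_N$ solve (7) to within $o(1)$. Then almost surely there are subspaces $S_l$ of dimension $m_l+1$, depending on $N$ and with projectors $P_l$, such that:*

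1. *Each manifold is linearized: $\sup_{x\in M_l}\operatorname{dist}(\Phi_N(x),S_l)\to0$.*
2. *The subspaces become orthogonal: $P_lP_{l'}\to0$ for $l\ne l'$.*
3. *Each subspace is filled isotropically: $\pi_l^{-1}\int_{M_l}\Phi_N\Phi_N^\top\,d\mu-P_l/(m_l+1)\to0$.*
4. *For all large $N$, the connected components of the graph with edges $|\langle z_i,z_j\rangle|\ge\frac12$ are exactly the $k$ clusters.*

The objective does not use $k$ or the $m_l$, and $d$ need only be large enough. The log-determinant would prefer to bend the manifolds into the unused dimensions. However, its gain is at most linear in the curvature while the cost in $\mathcal P$ is at least linear, so a fixed small $\beta$ suffices.

Disjoint manifolds can be clustered by much simpler methods, so the substance of the theorem is in parts 1–3. It covers, for instance, two disjoint parabolic arcs, the kind of dataset on which Haeffele et al. (2021) observed collapse.

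**Example of a Curved Geometry with Minimal Loss.** Theorems 1 and 2 rely on the irregularity of a random sample. They fail for regularly placed points.

**Proposition 1.** *For even $n\ge4$ and $\vartheta=2\pi/n$, let $\mathbf Z$ contain one point from each antipodal pair in the grid*

$$\tfrac1{\sqrt2}(\cos s\vartheta,\ \sin s\vartheta,\ \cos t\vartheta,\ \sin t\vartheta),\qquad s,t\in\mathbb Z/n\mathbb Z.$$

*Then $\mathcal R_0(\mathbf Z)=1+O(n^{-2})$ and $\mathcal P(\mathbf Z)=O(n^{-2})$.*

These points lie on the Clifford torus, which is curved. Yet they approach the absolute lower bounds $\mathcal R_0\ge1$ and $\mathcal P\ge0$, and so beat a random sample from a subspace. The reason is that a symmetric grid detects only the mean curvature, which vanishes on this torus. Random neighborhoods are anisotropic and detect every component of $\mathrm{II}$. The smoothness bound prevents the encoder from rearranging individual samples into such a grid.

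## 3 Conclusions

We have shown that sparse self-expression contains a curvature penalty, masked by a factor that rewards contraction. Once that factor is divided out, global minimizers produce the union of subspaces for which SEDSC was designed.

The results concern near-global minimizers and do not show that gradient methods find them. They assume noiseless data and smooth activations. The rate $\varepsilon_N$ deteriorates with the dimension of the manifolds and is not claimed to be optimal. We have not evaluated the objectives experimentally.

## 4 Proofs of Results in Main Paper

We compare each excess $e_i$ with a small linear program on the neighbors of $x_i$. Curvature lets a dual certificate perturb the quadratic form in this program in either of two opposite directions. For a random neighborhood, choosing the better direction gives a first-order gain.

### 4.1 Preliminaries

**Coordinates.** While working on $M_l$ we write $m=m_l$. Cover $M_l$ by finitely many smooth charts defined on $U=[-2,2]^m$ or, at the boundary, on $U=[-2,2]^{m-1}\times[0,2]$. Choose them so that the cores $U\cap[-1,1]^m$ already cover $M_l$.

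Assign each $x$ measurably to one chart whose core contains it, and call the set of points assigned to a chart a *piece*. We identify $x$ with its coordinates and write $\rho(x)\in[c,C]$ for the density of $\mu$ in that chart. Coordinate distances are comparable to distances in $\mathbb R^{d_x}$. Points of $M_l$ outside a chart are at distance at least $c$ from its core.

**Scales.** For constants $K_0,K_1,K_2$, put

$$h=N^{-1/m},\qquad r_0=K_0(\log N/N)^{1/m},\qquad r=K_1r_0,\qquad R_0=r_0/h,\qquad R=r/h.$$

A point $x$ is *interior* if its coordinate ball of radius $r$ lies in $U$. It is *good* if in addition $\eta(x)\ge r$.

The *neighbors* of an interior sample $x_i$ are the other samples from $M_l$ whose displacement $v_j=x_j-x_i$ in the chart of $x_i$ satisfies $|v_j|\le r$. Let $V_i=\{v_j/h\}$. A subset of the ball of radius $R$ is *regular* if it has at most $K_2\log N$ points and meets each of the $2^m$ cubes $\prod_{s=1}^m(\pm[R_0,2R_0])$.

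Choose $K_0$ so that a given box in $U$ of volume at least $r_0^m$ misses $N-1$ samples with probability at most $N^{-4}$. The constant $K_1\ge3\sqrt m$ is fixed in Lemmas 1 and 4. Then choose $K_2$ so that a given ball of radius $r$ holds more than $K_2\log N$ samples with probability at most $N^{-4}$. We also require these two bounds for Poisson processes of intensity $N\rho(x)$.

By Chernoff and union bounds, the following hold with probability $1-O(N^{-3})$:

- Every $V_i$ is regular.
- At most $CrN$ samples of $M_l$ are not good.
- The sample is $\tau^2$-dense in every chart, for a small fixed $\tau$.

We work on this event and on finitely many other events of probability $1-O(N^{-3})$ introduced below. None of them depends on the encoder or on $\lambda$.

**Regularity of admissible encoders.** Density of the sample and (2) give $|f|\ge1/(2L)$ on $M$. Hence the derivatives of $\Phi$ up to order three are bounded by $C$ in every chart.

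Let $x$ be in a core and let $v$ be a unit vector, with its sign chosen so that $x+\tau v\in U$. Apply (2) to samples within $\tau^2$ of $x$ and of $x+\tau v$. This gives $c\tau\le\tau|Jv|+C\tau^2$. For $\tau$ small we conclude that

$$c|v|^2\le Q(v)\le C|v|^2.\tag{8}$$

In particular $Q$, $B$ and $|\mathrm{II}|$ are bounded by $C$ and are $C$-Lipschitz on each piece.

Write $z=\Phi(x)$ and $z'=\Phi(x+v)$, and let $P_J$ project onto the range of $J$, which is orthogonal to $z$. Taylor's theorem gives

$$\langle z,z'\rangle=1-\tfrac12Q(v)+O(|v|^3),\qquad P_Jz'=Jv+O(|v|^2),\qquad(I-P_x)z'=\tfrac12B(v)+O(|v|^3).\tag{9}$$

### 4.2 The Local Linear Program

For a locally finite set $V\subset\mathbb R^m$ and a positive definite form $Q$, define

$$\delta(Q,V)=\min_{v\in V}Q(v),\qquad D(Q,V)=\inf\Big\{\sum_va_vQ(v):\ a\ge0,\ \sum_va_v=1,\ \sum_va_vv=0\Big\},$$

where $a$ has finite support. Both quantities are monotone and homogeneous of degree one in $Q$, and $\delta\le D$. For a small form $A$, put

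$$D^*(Q,A,V)=\max\{D(Q,V),\ D(Q+A,V),\ D(Q-A,V)\}.$$

Say that $V$ is *$s$-surrounding* if for every unit vector $w$ there is $v\in V$ with $\langle w,v\rangle\ge s/2$ and $|v|\le3\sqrt m\,s$. A regular set is $R_0$-surrounding, and remains so if its points move by at most $R_0/2$.

**Lemma 1.** *Let $V$ be $s$-surrounding and let $Q$ satisfy bounds of the form (8). Then $D=D(Q,V)$ is attained, and there is a vector $w$ such that*

$$D+\langle w,v\rangle\le Q(v)\quad\forall v\in V,\qquad D\le Cs^2,\qquad|w|\le Cs.$$

*Here $C$ does not depend on $K_1$. If $K_1$ is large enough, then $\delta$ and $D$ depend only on the points of $V$ with $|v|\le K_1s$.*

*Proof.* First restrict $V$ to $|v|\le K_1s$. The origin lies in the convex hull of this finite set, since no hyperplane separates them. Linear programming duality then gives $w$ satisfying the first inequality on this set.

Apply that inequality to a surrounding point in the direction of $w$. This gives $D+s|w|/2\le Cs^2$, and both bounds follow since $D\ge0$. For $K_1$ large, these bounds imply the first inequality for all $|v|>K_1s$ as well. So such points cannot lower $D$, and they are too distant to affect $\delta$. ∎

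Let $\Pi_\rho$ be a Poisson process of intensity $\rho\in[c,C]$ on $\mathbb R^m$. Write $\delta_0=\delta(I,\Pi_1)$ and $D_0=D(I,\Pi_1)$. The constant in Theorem 1 is

$$\gamma_m=\mathbb ED_0/\mathbb E\delta_0.$$

**Lemma 2.** *(a) All moments of $D_0$ are finite, and $\gamma_m>1$. The pair $(\delta,D)(Q,\Pi_\rho)$ has the same law as $\rho^{-2/m}(\det Q)^{1/m}(\delta_0,D_0)$.*

*(b) There is $c_0>0$ such that, for $Q$ as in (8), $|A|\le c_0$ and $V=\Pi_\rho$,*

$$\mathbb E[D^*-D]\ge c_0|A|,\qquad\mathbb E\Big[\frac\delta D-\frac\delta{D^*}\Big]\ge c_0|A|.$$

*Proof.* (a) The process $\Pi_1$ fails to be $s$-surrounding with probability at most $2^me^{-s^m}$. Lemma 1 therefore gives all moments. The linear map $\rho^{1/m}(\det Q)^{-1/(2m)}Q^{1/2}$ sends $\Pi_\rho$ to a process of intensity one, which gives the identity in law.

A basic optimal solution is supported on at most $m+1$ affinely independent points. Almost surely any $m$ points of $\Pi_1$ are linearly independent, so the support has exactly $m+1$ points. Their norms are almost surely distinct, so $D_0>\delta_0$ and $\gamma_m>1$.

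(b) By the same linear map we may assume $Q=I$ and $\rho=1$. Choose a basic optimal solution $a$ for $D_0$ measurably, and put $\Lambda=\sum_va_vvv^\top$. Put $Y=\min\{1,\delta_0/D_0^2\}$, which is positive almost surely.

We claim that $A\mapsto\mathbb E[Y|\langle A,\Lambda\rangle|]$ is a norm on symmetric matrices. It is a finite seminorm because $\operatorname{tr}\Lambda=D_0$. Now fix $A\ne0$. The weights $a$ are the barycentric coordinates of the origin, so $\langle A,\Lambda\rangle$ is a rational function of the $m+1$ support points. This function is not identically zero, because linear images of a centered regular simplex produce every positive definite $\Lambda$. Its zero set is therefore Lebesgue null, and almost surely contains no $(m+1)$-tuple of distinct points of $\Pi_1$. This proves the claim. Since the space is finite-dimensional,

$$\mathbb E\big[Y|\langle A,\Lambda\rangle|\big]\ge c|A|.$$

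Let $|A|\le\frac12$. The weights $a$ are feasible for the forms $I\pm A$, so

$$X_\pm=D_0\pm\langle A,\Lambda\rangle-D(I\pm A,\Pi_1)\ge0.$$

By part (a), and because the first-order terms cancel,

$$\mathbb E[X_++X_-]=\big(2-\det(I+A)^{1/m}-\det(I-A)^{1/m}\big)\,\mathbb ED_0\le C|A|^2.$$

Choosing the better sign gives $D^*-D_0\ge|\langle A,\Lambda\rangle|-X_+-X_-$. Hence

$$\mathbb E[Y(D^*-D_0)]\ge c|A|-C|A|^2.$$

Finally $D_0\le D^*\le2D_0$, so both integrands in (b) are at least $\frac12Y(D^*-D_0)$. Taking $c_0$ small completes the proof. ∎

We next transfer Poisson expectations to the sample. Let $p=(Q,A,b)$, where $Q$ satisfies (8), $|A|\le c_0$, and $b$ is a real number with $|b|\le C$. We take $c_0$ small enough that $\frac12Q\le Q\pm A\le2Q$. Put $\theta=h^{2/(m+2)}$. A *score* $\xi(p,V)$ is any one of

$$\delta,\qquad D,\qquad D^*,\qquad b\,(D+D^2),\qquad\delta/D,\qquad\delta/D^*,\qquad b,\qquad\mathbf 1\{\delta(I,V)<\theta\},$$

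with the convention $0/0=1$.

**Lemma 3.** *With probability $1-O(N^{-3})$, for every score and every field $p(x)$ that is $C$-Lipschitz on each piece of $M_l$,*

$$\Big|\frac1N\sum_{x_i\in M_l\ \mathrm{interior}}\xi(p(x_i),V_i)-\int_{M_l}\mathbb E\,\xi(p(x),\Pi_{\rho(x)})\,d\mu(x)\Big|\le C\varepsilon_N.$$

*Proof.* Let $\tilde\xi$ equal $\xi$ on regular sets and $0$ on all others. Let $T(p)$ be the empirical average formed with $\tilde\xi$. On our event it equals the average in the statement.

Lemma 1 and $R_0\le C\log N$ give $|\tilde\xi|\le C\log^4N$. By monotonicity and homogeneity, changing $(Q,A)$ by $s$ changes $\delta$, $D$ and $D^*$ by factors $1+O(s)$. So $\tilde\xi$ is also $C\log^4N$-Lipschitz in $p$.

*Mean.* Condition on $x_i=x$. The ball of radius $r$ around $x$ has mass $O(\log N/N)$. By Le Cam's inequality, $V_i$ is within $O(\log^2N/N)$ in total variation of the Poisson process with the same mean measure. Since $\rho$ is Lipschitz, that process is within $O(r\log N)$ of $\Pi_{\rho(x)}$ restricted to the ball of radius $R$.

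This restriction is regular with probability $1-O(N^{-4})$. In that case it has the same score as $\Pi_{\rho(x)}$, by Lemma 1. The exceptional event contributes $O(N^{-2})$, by Cauchy–Schwarz and Lemma 2(a). Non-interior points have measure $O(r)$. Hence $\mathbb ET(p)$ differs from the integral by $O(r\log^5N)=O(\varepsilon_N)$.

*Concentration.* Moving one sample affects its own term and the terms of the samples within distance $r$ of its old or new position. In each chart, cover these two balls by $O(1)$ sets of diameter $r$. If such a set contains more than $K_2\log N+1$ of the unmoved samples assigned to that chart, then their terms vanish both before and after the move. So only $O(\log N)$ terms change, and $T(p)$ changes by at most $CN^{-1}\log^5N$. With $s=N^{-1/(m+2)}$, McDiarmid's inequality gives

$$\mathbb P\big(|T(p)-\mathbb ET(p)|>\varepsilon_N\big)\le2\exp(-c\,s^{-m}\log^2N).$$

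*Uniformity.* Divide each chart into cubes of side at most $s$, using $O(s^{-m})$ cubes. Every $C$-Lipschitz field is within $Cs$ of a field that is constant on each cube and takes values in a fixed $s$-net of the parameter set. There are at most $\exp(Cs^{-m}\log N)$ such fields, so a union bound covers them all. Passing to the approximating field changes $T$ and $\mathbb ET$ by at most $Cs\log^4N$. ∎

### 4.3 The Cost of One Column

We use two elementary bounds on $e_i$.

**Dual bound.** Suppose $|\langle\nu,z_j\rangle|\le1$ for all $j\ne i$, and let $a$ be optimal for column $i$. Then

$$e_i\ge\langle\nu,z_i\rangle-1-\frac\lambda2(|\nu|^2-1)+\sum_j|a_j|\big(1-|\langle\nu,z_j\rangle|\big).\tag{10}$$

Indeed, $\|a\|_1$ is at least $\langle\nu,\mathbf Za\rangle$ plus the last sum. The residual $q=z_i-\mathbf Za$ satisfies $|q|^2/(2\lambda)\ge\langle\nu,q\rangle-\lambda|\nu|^2/2$, and it vanishes if $\lambda=0$. If $e_i=\infty$, all our lower bounds on it hold trivially.

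**Primal bound.** Suppose $N\sigma^2\ge2$ and $z_i=\mathbf Za+q+q'$, where $a_i=0$, $q\perp z_i$ and $q'\in\operatorname{range}\mathbf Z$. Then

$$e_i\le\|a\|_1-1+\frac{|q|^2}{2\lambda}+\frac{2|q'|}\sigma.\tag{11}$$

For $\lambda=0$ we require $q=0$ and omit its term.

To prove (11), note that $\mathbf Z\mathbf Z^\top-z_iz_i^\top\succeq(N\sigma^2/2)I$ on the range of $\mathbf Z$. Hence $q'$ is a combination of the other columns with coefficients of $\ell_1$ norm at most $2|q'|/\sigma$. Add these coefficients to $a$ to obtain $a'$ with $z_i=\mathbf Za'+q$. Taking the inner product with $z_i$ shows $\|a'\|_1\ge1$. The candidate $(1-\lambda)a'$ has residual $\lambda z_i+(1-\lambda)q$. It gives $e_i\le(1-\lambda)(\|a'\|_1-1)+|q|^2/(2\lambda)$, which implies (11).

In the next lemma, $Q$, $B$, $\eta$ and $|\mathrm{II}|$ are evaluated at $x_i$, and $\delta_i$, $D_i$, $D_i^*$ are evaluated on $V_i$.

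**Lemma 4.** *There is $t_0>0$ such that every admissible encoder satisfies the following.*

*(a) If $x_i$ is interior, then $g_i\le Cr^2$. If it is good, then $g_i=\frac12h^2\delta_i+O(r^3)$.*

*(b) Let $x_i$ be good, let $n$ satisfy $P_{x_i}n=0$ and $|n|\le t_0\eta$, and put $A=\langle n,B\rangle$. Then*

$$e_i\ge\tfrac12h^2D_i^*-\tfrac12\lambda|n|^2+c\,\eta^2\omega_i-C(r^3+\lambda r^2).$$

*(c) If $x_i$ is interior and $N\sigma^2\ge2$, then*

$$e_i\le\tfrac12h^2D_i+\min\Big\{\frac{2|\mathrm{II}|h^2D_i}\sigma,\ \frac{|\mathrm{II}|^2h^4D_i^2}{2\lambda}\Big\}+\frac{Cr^3}\sigma,$$

*where the second entry of the minimum is omitted if $\lambda=0$.*

*Proof.* Write $z=z_i$. Suppose $x_i$ is good and $j\ne i$ is not a neighbor. Then $|x_j-x_i|\ge cr$ in $\mathbb R^{d_x}$. By (2), for both choices $y=\pm z_j$,

$$\Delta:=|y-z|\ge cK_1r_0,\tag{12}$$

with $c$ independent of $K_1$.

(a) By (9), a neighbor satisfies $1-|\langle z,z_j\rangle|=\frac12Q(v_j)+O(r^3)$. The smallest of these values is at most $Cr_0^2$. If $x_i$ is good and $K_1$ is large, then (12) shows that every non-neighbor gives a larger value.

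(b) Take $t_0$ small enough that $|A|\le c_0$. Apply Lemma 1 to the form $Q-A$ and the unscaled displacements $v_j$. With $E=h^2D(Q-A,V_i)$, we obtain $w$ such that, for all neighbors $j$,

$$E+\langle w,v_j\rangle\le Q(v_j)-A(v_j),\qquad E\le Cr_0^2,\qquad|w|\le Cr_0.$$

Let $u$ be the vector in the range of $J$ with $J^\top u=w/2$, so that $|u|\le Cr_0$. Our certificate is

$$\nu=(1+E/2)\,z+u+n.$$

For a neighbor $j$, (9) gives

$$\langle\nu,z_j\rangle=1+\tfrac12\big[E-Q(v_j)+\langle w,v_j\rangle+A(v_j)\big]+O(r^3)\ \in\ [0,\,1+Cr^3].$$

Now let $y=\pm z_j$ for a non-neighbor $j$. We claim that $\langle n,y\rangle\le Ct_0\Delta^2$. There are three cases.

- If $x_j\in M_l$ lies in the chart of $x_i$, then (9) and (2) give $|(I-P_{x_i})y|\le C|x_j-x_i|^2\le C\Delta^2$.
- If $x_j\in M_l$ lies outside that chart, then $\Delta\ge c$.
- If $x_j$ has a different label, then $\eta\le L\Delta$. Hence $\langle n,y\rangle=\langle n,y-z\rangle\le t_0L\Delta^2$.

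Fix $t_0$ so small that $\langle n,y\rangle\le\Delta^2/4$ in all three cases. Since $\langle z,y\rangle=1-\Delta^2/2$ and $u\perp z$,

$$\langle\nu,y\rangle\le1-\frac{\Delta^2}2+Cr_0^2+Cr_0\Delta+\frac{\Delta^2}4\le1-\frac{\Delta^2}8.$$

The last step uses (12) and fixes $K_1$.

Therefore $\nu/(1+Cr^3)$ is feasible in (10). Its slack is at least $\eta^2/(8L^2)$ at every point with a different label. Moreover $|\nu|^2=1+|n|^2+O(r^2)$. This proves (b) with $D(Q-A,V_i)$ in place of $D_i^*$. Repeat the argument with $-n$ and with $0$ in place of $n$, and take the best of the three bounds.

(c) Define $\tilde v_j$ by $J\tilde v_j=P_Jz_j$. By (9), $\tilde v_j=v_j+O(r^2)$, so the $\tilde v_j$ are $r_0$-surrounding. Let $\tilde E$, $\tilde w$ and $a$ be the value, the dual vector and the optimal weights that Lemma 1 gives for $Q$ on this set. Since $|\tilde w|\le Cr_0$,

$$\tilde E+\langle\tilde w,v_j\rangle\le Q(v_j)+Cr^3.$$

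Averaging with the optimal weights for the unperturbed points gives $\tilde E\le h^2D_i+Cr^3$. Hence $\sum_ja_jQ(v_j)\le h^2D_i+Cr^3$.

Because $\sum_ja_j\tilde v_j=0$, the vector $\sum_ja_jz_j$ has no component in the range of $J$. So it equals $sz+y$ with $P_{x_i}y=0$. By (9),

$$s\ge1-\tfrac12h^2D_i-Cr^3,\qquad|y|\le\tfrac12|\mathrm{II}|h^2D_i+Cr^3.$$

Thus $z=\mathbf Z(a/s)-y/s$, where $\|a/s\|_1\le1+\frac12h^2D_i+Cr^3$. The vector $y/s$ is orthogonal to $z$, lies in the range of $\mathbf Z$, and has norm at most $|\mathrm{II}|h^2D_i+Cr^3$.

Using (11) with $q=0$ gives the first entry of the minimum. For the second, split $-y/s$ into parallel vectors $q$ and $q'$ with $|q|\le|\mathrm{II}|h^2D_i$ and $|q'|\le Cr^3$. ∎

### 4.4 Proof of Theorem 1

Here $\kappa=\lambda/h^2$, and $(r^3+\lambda r^2)/h^2\le C\varepsilon_N$. Put

$$W=\int\mathbb E\,\delta(Q,\Pi_\rho)\,d\mu=\mathbb E\delta_0\int(\det Q)^{1/m}\rho^{-2/m}\,d\mu\ \in\ [c,C].$$

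By Lemma 2(a), $\int\mathbb E\,D(Q,\Pi_\rho)\,d\mu=\gamma_mW$.

**Boundary points.** A non-interior sample $x_i$ lies in a boundary chart and has last coordinate $y_i<r$. Put

$$\ell=r^{1-1/(2m)},\qquad t=r^{3/2-1/(2m)},\qquad\text{so that}\qquad\ell^{m-1}t=r^m.$$

Consider the $2^m$ open boxes with a corner at $x_i$, with side $\ell$ in the first $m-1$ coordinates and side $t$ in the last. The upper boxes always lie in $U$. The lower boxes also do if $y_i\ge t$. With probability $1-O(N^{-3})$, every such box that lies in $U$ contains a sample, and at most $CtN$ samples have $y_i<t$.

A set with a point in every open orthant has the origin in its convex hull. Apply this in $\mathbb R^m$ if $y_i\ge t$, and to the first $m-1$ coordinates otherwise. We obtain convex weights $a$ on samples with $|v_j|\le C\ell$ such that $|\sum_ja_jv_j|\le t\,\mathbf 1\{y_i<t\}$.

Taylor's theorem then gives $g_i\le C\ell^2$ and $|z_i-\mathbf Za|\le C(\ell^2+t\,\mathbf 1\{y_i<t\})$. Since $m\ge2$, we have $(m-1)/m^2\ge1/(m+2)$, and therefore

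$$r\ell^2+t^2=2r^{3-1/m}\le Ch^2\varepsilon_N.$$

Using (11) with $q=0$, the non-interior samples contribute at most $CNh^2\varepsilon_N$ to $\sum_ig_i$. If $N\sigma^2\ge2$, they contribute at most $CNh^2\varepsilon_N/\sigma$ to $\sum_ie_i$.

**Denominator.** At most $CrN$ interior samples are not good. For each of them, $g_i/h^2$, $\delta_i$ and $D_i^*$ are $O(R^2)$. So they change the corresponding averages by $O(rR^2)=O(\varepsilon_N)$. Lemmas 4(a) and 3 now give

$$\frac2{Nh^2}\sum_ig_i=W+O(\varepsilon_N).\tag{13}$$

**Upper bound.** Since $\sigma\le1$, the minimum in Lemma 4(c) is at most

$$\frac{2h^2}\sigma\,H_\kappa(|\mathrm{II}|)\,(D_i+D_i^2).$$

The function $H_\kappa$ is $2$-Lipschitz for every $\kappa$, so Lemma 3 applies with $b=H_\kappa(|\mathrm{II}|)$. Together with the moment bound in Lemma 2(a), this gives

$$\frac2{Nh^2}\sum_ie_i\le\gamma_mW+\frac C\sigma\Big(\int H_\kappa(|\mathrm{II}|)\,d\mu+\varepsilon_N\Big).$$

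Dividing by (13) proves (5).

**Lower bound.** We may assume $t_0\le c_0/2$. For a standard basis vector $\zeta$ of $\mathbb R^d$, put $B_\zeta=\langle\zeta,B\rangle$ and

$$n(x)=t_0\,\eta(x)\min\{1,|B_\zeta|/\kappa\}\,(I-P_x)\zeta,\tag{14}$$

where the minimum is $1$ if $\kappa=0$. Then

$$A=\langle n,B\rangle=t_0\,\eta\min\{1,|B_\zeta|/\kappa\}\,B_\zeta.$$

The map $X\mapsto\min\{1,|X|/\kappa\}X$ is $2$-Lipschitz. So $A$ is $C$-Lipschitz on each piece, uniformly in $\kappa$. Moreover,

$$|A|=t_0\,\eta\,H_\kappa(|B_\zeta|),\qquad\kappa|n|^2\le t_0^2\,\eta\,H_\kappa(|B_\zeta|)=t_0|A|.$$

At good points, Lemma 4(b) therefore gives

$$\frac{2e_i}{h^2}\ge D_i^*-t_0|A(x_i)|+\frac{c\,\eta(x_i)^2\omega_i}{h^2}-C\varepsilon_N.$$

At all other points, (10) with $\nu=z_i$ and (2) give $e_i\ge c\,\eta(x_i)^2\omega_i$. Summing over $i$ and applying Lemmas 3 and 2(b),

$$\frac2{Nh^2}\sum_ie_i\ge\gamma_mW+\frac{c_0t_0}2\int\eta\,H_\kappa(|B_\zeta|)\,d\mu+\frac c{Nh^2}\sum_i\eta(x_i)^2\omega_i-C\varepsilon_N.$$

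At every $x$, some basis vector has $|B_\zeta|\ge c|\mathrm{II}|$. Also $H_\kappa(ct)\ge c^2H_\kappa(t)$ for $c\le1$. Averaging over the $d$ choices of $\zeta$ and dividing by (13) proves (4). ∎

### 4.5 Proof of Theorem 2

Define

$$\gamma'=1-\sum_l\pi_l\,\mathbb E[\delta_0/D_0],$$

where the $l$-th expectation is taken in dimension $m_l$. By Lemma 2(a), the mean of $(\delta/D)(Q,\Pi_\rho)$ does not depend on $Q$ or $\rho$.

Work on one manifold. Discard the samples that are not good or have $\delta(I,V_i)<\theta$. We have

$$\mathbb P\big(\delta(I,\Pi_\rho)<\theta\big)\le C\theta^{m/2}=CN^{-1/(m+2)}.$$

So by Lemma 3, at most $C\varepsilon_NN$ samples are discarded. The ratios $g_i/e_i$, $\delta_i/D_i$ and $\delta_i/D_i^*$ all lie in $[0,1]$. Discarding these samples therefore changes their averages by $O(\varepsilon_N)$.

The remaining samples satisfy $D_i^*\ge D_i\ge\delta_i\ge c\theta$, and

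$$\frac{r^3}{h^2\theta}=R^3N^{-1/(m+2)}\le C\varepsilon_N.$$

Hence the additive errors $O(r^3)$ in Lemma 4 are relative errors $O(\varepsilon_N)$. Choose $n$ as in (14) with $\kappa=0$. Lemma 4 gives

$$\frac{\delta_i}{D_i}-\frac C\sigma\big(|\mathrm{II}|(x_i)+\varepsilon_N\big)\ \le\ \frac{g_i}{e_i}\ \le\ \frac{\delta_i}{D_i^*}+C\varepsilon_N,$$

where the left inequality requires $N\sigma^2\ge2$.

Sum over the samples and the manifolds, and apply Lemma 3. The left inequality gives the upper bound of the theorem. If $N\sigma^2<2$, that bound is trivial, because then $\varepsilon_N/\sigma\ge1$.

The right inequality and Lemma 2(b) give

$$\mathcal P-\gamma'\ge c_0t_0\int\eta\,|B_\zeta|\,d\mu-C\varepsilon_N.$$

Averaging over $\zeta$ gives the lower bound. ∎

### 4.6 Proof of Theorem 3

We first show that small total curvature forces closeness to a subspace.

**Lemma 5.** *For every admissible $\Phi$ there are subspaces $S_l$ of dimension $m_l+1$ with*

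$$\sum_l\int_{M_l}\operatorname{dist}(\Phi(x),S_l)\,d\mu\le C\,\mathcal K(\Phi).$$

*Proof.* In a chart, $P_x$ is the projector onto the range of $G=[\Phi,J]$. The pseudo-inverse $G^+$ is bounded by (8). The derivative of $P_x$ in a coordinate direction is $(I-P_x)(\partial G)G^+$ plus its transpose.

The first column of $(I-P_x)\partial G$ vanishes. Its other columns are values of the bilinear map associated with $B$. Hence $|\nabla P_x|\le C|\mathrm{II}|(x)$.

Since $M_l$ is compact and connected, the $L^1$ Poincaré inequality gives

$$\int_{M_l}\int_{M_l}\|P_x-P_{x'}\|\,d\mu(x)\,d\mu(x')\le C\,\mathcal K(\Phi).$$

Choose $x'$ for which the inner integral is at most $C\mathcal K(\Phi)$, and let $S_l$ be the range of $P_{x'}$. Since $P_x\Phi(x)=\Phi(x)$, we have $\operatorname{dist}(\Phi(x),S_l)\le\|P_x-P_{x'}\|$. ∎

We now prove the theorem. Its first inequality is Lemma 5. Since $\mathcal K\le C$, we may assume $\mathcal B_N\le1$. Choose $\Phi\in\mathcal F$ with

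$$(\mathcal K(\Phi)+\varepsilon_N)/\sigma(\Phi)\le2\mathcal B_N.$$

Then $\sigma(\Phi)\ge\varepsilon_N/2$, so $N\sigma(\Phi)^2\ge2$. Note also that $\varepsilon_N\le\mathcal B_N$.

For the loss $\mathcal R_\lambda$ we have $\kappa\le\varepsilon_N$ and $t-\kappa/4\le H_\kappa(t)\le t$. So for either loss, the upper bound at $\Phi$ and the lower bound at $\Phi^*$ give

$$\int\eta\,|\mathrm{II}_{\Phi^*}|\,d\mu\le C\,\mathcal B_N.$$

For $\mathcal R_\lambda$, the same comparison bounds the second term of (4), which gives the claim about the $\omega_i$.

If the manifolds are disjoint, then $\eta\ge c$ and $\mathcal K(\Phi^*)\le C\mathcal B_N$. In general, splitting the integral according to whether $\eta>t$ gives

$$\mathcal K(\Phi^*)\le C\mathcal B_N/t+Ct.$$

Take $t=\sqrt{\mathcal B_N}$. ∎

### 4.7 Proof of Theorem 4

By the Borel–Cantelli lemma, almost surely our events hold for all large $N$. For an admissible encoder put

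$$\Sigma_l=\int_{M_l}\Phi\Phi^\top d\mu,\qquad\Sigma=\sum_l\Sigma_l.$$

Lemma 3, applied with the score $b$ to each entry of $\Phi\Phi^\top$, gives $\mathbf Z\mathbf Z^\top/N=\Sigma+O(\varepsilon_N)$ uniformly over admissible encoders. Define

$$\Psi(\Sigma)=\log\det(I+\alpha\Sigma),\qquad\Psi^*=\sum_l(m_l+1)\log\Big(1+\frac{\alpha\pi_l}{m_l+1}\Big).$$

The function $\Psi$ is Lipschitz on positive semidefinite matrices.

**The largest value of $\Psi$ on a union of subspaces.** This step is the argument of Yu et al. (2020). Suppose $\Sigma_l'=Y_lY_l^\top$, where $Y_l$ has $m_l+1$ columns and $\operatorname{tr}\Sigma_l'\le\pi_l$. Let $Y=[Y_1,\dots,Y_k]$. Fischer's inequality and the concavity of the logarithm give

$$\Psi\Big(\sum_l\Sigma_l'\Big)=\log\det(I+\alpha Y^\top Y)\le\sum_l\log\det(I+\alpha Y_l^\top Y_l)\le\Psi^*.\tag{15}$$

Equality holds throughout exactly when $Y_l^\top Y_{l'}=0$ for $l\ne l'$ and $Y_l^\top Y_l=\frac{\pi_l}{m_l+1}I$ for every $l$.

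**An ideal encoder.** Let $\psi_l$ map $M_l$ diffeomorphically onto a domain in $\mathbb R^{m_l}$. Put $y=(1,\psi_l(x))$, with $x$ drawn from $\mu$ conditioned on $M_l$. Following Tyler (1987), minimize $\mathbb E\log|Ty|$ over matrices $T$ with $\det T=1$.

A minimizer exists, for the following reason. We have $|Ty|\ge\|T\|\,|\langle u,y\rangle|$, where $u$ is a top right singular vector of $T$. Also $\inf_{|u|=1}\mathbb E\log|\langle u,y\rangle|>-\infty$, because $\psi_l(x)$ has a bounded density on a bounded set. So the sublevel sets are compact.

Let $T_l$ be a minimizer. Differentiating along $e^{tX}T_l$ for traceless symmetric $X$ shows that $T_ly/|T_ly|$ has second moment $I/(m_l+1)$.

Define $\Phi^0$ on $M_l$ to be $T_ly/|T_ly|$, placed in the $l$-th of $k$ orthogonal coordinate blocks of $\mathbb R^d$. Let $S$ be the sum of these blocks. Then $\mathcal K(\Phi^0)=0$ and $\Psi(\Sigma(\Phi^0))=\Psi^*$, and $\Sigma(\Phi^0)$ is positive definite on $S$.

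The map $\Phi^0$ is a smooth embedding whose image contains no antipodal pair. By compactness,

$$|\Phi^0(x)-\Phi^0(x')|\ge c|x-x'|,\qquad|\Phi^0(x)+\Phi^0(x')|\ge c\qquad\forall x,x'\in M.$$

Extend $\Phi^0$ to a smooth map $f^0:\mathbb R^{d_x}\to S$. Both inequalities persist, with smaller constants, under small $C^1$ perturbations of $f^0$.

One-hidden-layer networks with a smooth non-polynomial activation are dense in $C^3$ on compact sets (Pinkus, 1999, Theorem 4.1). So there are $S$-valued networks $f^j\to f^0$ in $C^3(\Omega)$. Let $L$ be large enough in terms of $f^0$. Then for all large $j$, the encoder $\Phi^j=f^j/|f^j|$ is admissible for every sample, and so belongs to $\mathcal F_N$ for large $N$.

Furthermore $\mathcal K(\Phi^j)\to0$ and $\Sigma(\Phi^j)\to\Sigma(\Phi^0)$. Since $\Phi^j$ takes values in $S$, we have $\sigma(\Phi^j)\ge c$ for large $j$ and $N$. Apply Theorem 2 to $\Phi^j$, let $N\to\infty$, and then let $j\to\infty$. The optimal value of (7) is therefore at most

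$$\gamma'-\beta\Psi^*+o(1).\tag{16}$$

**The minimizers.** Let $S_l$ be the subspaces that Lemma 5 gives for $\Phi_N$, and put $\Sigma_l'=P_l\Sigma_lP_l$. Then $\|\Sigma_l-\Sigma_l'\|\le C\mathcal K(\Phi_N)$. Since the manifolds are disjoint, $\eta\ge c$. By Theorem 2, the objective at $\Phi_N$ is at least

$$\gamma'+(c-C\beta)\,\mathcal K(\Phi_N)-\beta\,\Psi\Big(\sum_l\Sigma_l'\Big)-o(1),$$

where $c$ and $C$ do not depend on $\beta$. Set $\beta_0=c/(2C)$. Comparison with (16) gives

$$\frac c2\,\mathcal K(\Phi_N)+\beta\Big[\Psi^*-\Psi\Big(\sum_l\Sigma_l'\Big)\Big]\le o(1).$$

Both terms are non-negative by (15), so both tend to zero.

The functions $\operatorname{dist}(\Phi_N(\cdot),S_l)$ are uniformly Lipschitz on $M_l$, and their integrals tend to zero by Lemma 5. Hence they tend to zero uniformly, which is part 1.

The tuples $(P_l,\Sigma_l')_l$ lie in a compact set, and every limit point attains equality in (15). At a limit point we therefore have $\Sigma_l'=\pi_lP_l/(m_l+1)$ and $P_lP_{l'}=0$ for $l\ne l'$. This proves parts 2 and 3.

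By parts 1 and 2, inner products between features from different manifolds tend to zero uniformly. So eventually no edge joins two clusters. On a single manifold, any two samples within a fixed small distance are joined, because the $\Phi_N$ are uniformly Lipschitz. The sample almost surely becomes dense and $M_l$ is connected, so each cluster is eventually connected. This proves part 4. ∎

### 4.8 Proof of Proposition 1

Since $n$ is even, the full grid is invariant under $z\mapsto-z$. The largest inner product between distinct grid points is $(1+\cos\vartheta)/2$. Hence every gap equals $g=(1-\cos\vartheta)/2=O(n^{-2})$.

The four grid neighbors of $z_i$ sum to $(2+2\cos\vartheta)z_i=4(1-g)z_i$. This gives an exact representation of $z_i$ with $\ell_1$ norm $1/(1-g)$. It is optimal by the inequality stated after (6). Therefore $e_i=g/(1-g)$ for every $i$, and so $\mathcal R_0=1/(1-g)$ and $\mathcal P=g$. ∎
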